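# A Short Proof of Smooth Adaptability for Deep Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman proximal gradient methods admit a constant step size when the objective is smooth adaptable with respect to a convex kernel. Mukkamala, Westerkamp, Laude, Cremers and Ochs found explicit kernels with this property for deep linear neural networks, by estimating the Hessian of the squared loss term by term. We give a short proof of their result in which no product of matrices is differentiated. By the AM–GM inequality, the components of their kernels bound the values of the two non-constant terms of the loss, even for complex weights. Cauchy's integral formula turns such a bound on values into a bound on curvature, at the cost of a factor less than $e$. One argument covers every depth, even or odd. It also improves the constants, and for the even-depth kernel it gives the smallest possible coefficients for every data set.

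## 1 Introduction

The squared loss of a linear network with at least two layers has, in general, no globally Lipschitz continuous gradient. The Bregman Proximal Gradient (BPG) algorithm [1, 3] and its inertial variant CoCaIn BPG [10] work with a substitute, the $L$-smad property. It requires $Lh-g$ and $Lh+g$ to be convex, where $g$ is the loss and $h$ is a kernel chosen for the problem.

For deep linear neural networks (DLNN), such kernels are the main result of Mukkamala, Westerkamp, Laude, Cremers and Ochs [11, Propositions 7 and 8]; see also [12]. The proof in [11] expands the loss to second order and bounds three sums over layers or pairs of layers, with three cases for the depth. It then compares the outcome with multinomial expansions of three kernel components.

**Key contribution.** We replace these computations by one lemma about a polynomial restricted to a line: *a polynomial that is bounded by $h(z)=c(a+\|z\|^2)^{m/2}$ at all complex points is smooth adaptable with respect to $h$, with $L<e$.* For DLNN, the hypothesis follows from submultiplicativity of the Frobenius norm and the AM–GM inequality. We obtain both propositions of [11] with their stated kernels, and with $L=1/(N-1)$ in place of $L=1$, where $N$ is the depth.

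Appendix A contains the entire proof. Appendix B, which the proof does not use, shows that the constants it produces are optimal.

### 1.1 Related Work

**Polynomial Objectives.** Lu, Freund and Nesterov [7] use powers of the norm as kernels for functions whose Hessian grows polynomially. Li, Zhu, Tang and Wakin [6, Lemma 2.1] treat general polynomial objectives by bounding the Hessian through the norms of the coefficient tensors. These arguments quickly show that some kernel and some constant exist. To reach the explicit kernels of [11] in this way, one still has to estimate the Hessian or the coefficient tensors of the network.

**Matrix Factorization.** The kernel for two factors is due to Mukkamala and Ochs [8, Proposition 2.1]. Their recent version [9, (6.5)] has the spectral norm of the target in the quadratic term, as ours does. In our normalization, both papers have the quartic coefficient $3$, and we obtain $1$.

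**Deep Linear Neural Networks.** The functions $H_1,H_2,H_3$ below come from [11]. That paper also uses submultiplicativity and AM–GM, including the device of appending the number $1$ when the depth is odd. It applies them to the terms of the Hessian, whereas we apply them to the undifferentiated product.

**From Values to Derivatives.** Cauchy estimates with an optimized radius are classical; see Harris [4] for polynomials on normed spaces. Szász [14] found sharp bounds for derivatives of bounded analytic functions at arbitrary points of a disc. Step 2 of our proof is a weaker estimate of this type, which we prove directly. The closest convexity criterion we know is Blekherman's theorem that a form of even degree is convex if it is sufficiently close to $1$ on the real unit sphere [2] (see also [13]). It rests on Kellogg's gradient inequality [5]. None of these results is assumed below.

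## 2 Bregman Proximal Minimization

We recall the definition from [3] in the unconstrained setting, and then state the lemma on which everything rests.

### 2.1 Smooth Adaptable Functions

A *kernel generating distance*, or *kernel*, on $\mathbb R^n$ is a convex $C^1$ function $h:\mathbb R^n\to\mathbb R$.

**Definition 1.** Let $g\in C^1(\mathbb R^n)$, let $h$ be a kernel and let $L>0$. The pair $(g,h)$ is *$L$-smooth adaptable* ($L$-smad) if both functions $Lh\pm g$ are convex.

BPG can then be run with any constant step size $0<\lambda<1/L$. Non-negative combinations of convex functions are convex, which gives the following rule.

**Sum rule.** If $(g_i,h_i)$ is $L_i$-smad and $a_i\ge L_i|b_i|$ for $i=1,2$, then $(b_1g_1+b_2g_2+\mathrm{const},\ a_1h_1+a_2h_2)$ is $1$-smad.

### 2.2 A Growth Criterion

For $z\in\mathbb C^n$ write $\|z\|^2=\sum_i|z_i|^2$. Set

$$
\kappa_2:=1,\qquad \kappa_m:=\Big(\frac{m}{m-2}\Big)^{\frac{m-2}{2}}\quad (m>2).
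$$

Since $(1+1/q)^q<e$ for all $q>0$, we have $\kappa_m<e$.

**Lemma 2 (Growth Lemma).** *Let $m\ge2$, let $a,c\ge0$ and let $h(z):=c\,(a+\|z\|^2)^{m/2}$. If a polynomial $p$ with real coefficients satisfies*

$$
|p(z)|\le h(z)\qquad\text{for all } z\in\mathbb C^n,
$$

*then $(p,h)$ is $\kappa_m$-smad on $\mathbb R^n$.*

We prove the lemma in Section A.1.

## 3 Bregman Distance for DLNN

Fix a depth $N\ge2$, positive widths $d_1,\dots,d_{N+1}$, and data $X\in\mathbb R^{d_{N+1}\times n_T}$ and $Y\in\mathbb R^{d_1\times n_T}$. For weights $W=(W_1,\dots,W_N)$ with $W_i\in\mathbb R^{d_i\times d_{i+1}}$, the loss is

$$
g(W):=\tfrac12\|W_1W_2\cdots W_NX-Y\|_F^2 .
$$

We write $\|W\|_F^2:=\sum_i\|W_i\|_F^2$, and $\|\cdot\|_2$ is the spectral norm of a matrix. The kernels of [11] are built from

$$
H_1(W):=\Big(\frac{\|W\|_F^2}{N}\Big)^{N},\qquad
H_2(W):=\Big(\frac{\|W\|_F^2}{N}\Big)^{\frac N2},\qquad
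H_3(W):=\Big(\frac{\|W\|_F^2+1}{N+1}\Big)^{\frac{N+1}2}.
$$

These functions have the form required in Lemma 2, with $m=2N$, $m=N$ and $m=N+1$ respectively.

### 3.1 Smooth Adaptable Property for DLNN

**Theorem 3.** *Let*

$$
\alpha:=\tfrac12\kappa_{2N}\|X\|_2^2,\qquad
\beta_2:=\kappa_N\|XY^T\|_2,\qquad
\beta_3:=\kappa_{N+1}\|XY^T\|_2 .
$$

*For every $N\ge2$ and each $j\in\{2,3\}$, the pair $(g,\ \alpha H_1+\beta_jH_j)$ is $1$-smad.*

We prove the theorem in Section A.2. The parity of $N$ only decides which of $H_2$ and $H_3$ is a polynomial. The two results of [11] follow by comparing coefficients.

#### 3.1.1 Even Number of Layers

**Proposition 4** (cf. [11, Proposition 7]). *Let $N$ be even and let $H_a:=c_1(N)H_1+c_2(N)H_2$, where, with $0^0=1$,*

$$
c_1(N)=\frac{(2N-1)N^N}{2\cdot N!}\|X\|_F^2,\qquad
c_2(N)=\frac{(N-1)N^{\frac{N-2}2}}{(N-2)^{\frac{N-2}2}}\|X\|_F\|Y\|_F .
$$

*Then $(g,H_a)$ is $L$-smad for every $L\ge1/(N-1)$, and in particular for $L=1$.*

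#### 3.1.2 Odd Number of Layers

**Proposition 5** (cf. [11, Proposition 8]). *Let $N$ be odd and let $H_b:=c_1(N)H_1+c_3(N)H_3$, where $c_1(N)$ is given by the formula above and*

$$
c_3(N)=\frac{(N-1)(N+1)^{\frac{N-1}2}}{(N-1)^{\frac{N-1}2}}\|X\|_F\|Y\|_F .
$$

*Then $(g,H_b)$ is $L$-smad for every $L\ge1/(N-1)$, and in particular for $L=1$.*

Section A.3 proves both propositions together.

### 3.2 Optimal Coefficients

The next statement holds for all widths, all data and every $N\ge2$.

**Proposition 6.** *Let $a,b\ge0$.*

*(i) The pair $(g,\ aH_1+bH_2)$ is $1$-smad if and only if $a\ge\alpha$ and $b\ge\beta_2$.*

*(ii) If $(g,\ aH_1+bH_3)$ is $1$-smad, then $a\ge\alpha$ and $b\ge\beta_3-2ea$.*

The proof is in Appendix B. Scaling up $Y$ in (ii), with $X$ and $a$ fixed and $XY^T\ne0$, shows that the factor $\kappa_{N+1}$ in Theorem 3 cannot be lowered either.

## 4 Discussion of the Proof

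**What is removed.** The proof needs no formula for $\nabla g$ or $\nabla^2g$, no sum over pairs of layers, no multinomial expansion and no separate argument for odd depth. The only second derivative computed explicitly is that of $(b+t^2)^{m/2}$. In exchange, we use Cauchy's formula for a polynomial in one variable, and Parseval's identity for a geometric series and its square.

**Real vs complex bounds.** Lemma 2 fails if the bound is assumed only at real points. For an integer $m\ge3$, the polynomial $p(x,y)=\operatorname{Re}(x+iy)^m$ satisfies $|p|\le h:=(x^2+y^2)^{m/2}$ on $\mathbb R^2$. At $(1,0)$ we have $p_{yy}=-m(m-1)$ and $h_{yy}=m$, which forces $L\ge m-1>\kappa_m$. For DLNN the complex bound takes no extra work, because the Frobenius norm is submultiplicative over $\mathbb C$ too.

**Size of the coefficients.** The coefficient $c_1(N)$ grows exponentially with the depth, whereas $\alpha\le\frac e2\|X\|_2^2$. Rounded values are as follows.

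| $N$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $c_1(N)/\Vert X\Vert_F^2$ | 3 | 11.25 | 37.3 | 117.2 | 26179 |
| $\alpha/\Vert X\Vert_2^2$ | 1 | 1.125 | 1.185 | 1.221 | 1.291 |

**Use in BPG.** In [11], the $L$-smad property is the input to the convergence theorems of [3, 10]. Propositions 4 and 5 supply this input for the same kernels, so those applications and the update formulas are unchanged. The admissible step sizes for BPG extend from $0<\lambda<1$ to $0<\lambda<N-1$.

## Conclusion and Extensions

Smooth adaptability of the DLNN loss follows from a bound on the size of a product of complex matrices, and this route gives optimal constants. Lemma 2 makes no reference to matrices, so it applies to any polynomial model whose terms satisfy growth bounds of the same form.

## Appendix

## A Proof of the $L$-smad Property

### A.1 Proof of Lemma 2

If $c=0$, then $p=0$. Otherwise we divide by $c$ and assume $c=1$.

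*Step 1: restrict to a line.* Every line in $\mathbb R^n$ can be written as $t\mapsto v+tu$ with $\|u\|=1$ and $\langle u,v\rangle=0$. Then $\|v+zu\|^2=\|v\|^2+|z|^2$ for all $z\in\mathbb C$. Put $b:=a+\|v\|^2$ and

$$
f(z):=p(v+zu),\qquad \varphi(t):=h(v+tu)=(b+t^2)^{m/2}.
$$

The hypothesis gives $|f(z)|\le\varphi(|z|)$. We must show that $|f''(t)|\le\kappa_m\varphi''(t)$ for real $t$. Both sides are continuous, so we may assume $s:=b+t^2>0$. Then

$$
\varphi''(t)=m\,s^{\frac m2-1}\Big(1+\frac{(m-2)t^2}{s}\Big). \tag{A.1}
$$

*Step 2: apply Cauchy's formula.* Let $\delta>0$, $R:=\sqrt{t^2+\delta}$, $\tau:=t/R$ and $k(\theta):=(1-\tau e^{i\theta})^{-1}$. Since $|Re^{i\theta}-t|=R/|k(\theta)|$, we have

$$
|f''(t)|=\bigg|\frac{1}{\pi i}\oint_{|z|=R}\frac{f(z)}{(z-t)^3}\,dz\bigg|
\le\frac{2\varphi(R)}{R^2}\int_0^{2\pi}|k|\,|k^2|\,\frac{d\theta}{2\pi}.
$$

Here $k=\sum_{j\ge0}\tau^je^{ij\theta}$ and $k^2=\sum_{j\ge0}(j+1)\tau^je^{ij\theta}$. By the Cauchy–Schwarz inequality and Parseval's identity, the last integral is at most

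$$
\Big(\sum_{j\ge0}\tau^{2j}\Big)^{\frac12}\Big(\sum_{j\ge0}(j+1)^2\tau^{2j}\Big)^{\frac12}
=\frac{\sqrt{1+\tau^2}}{(1-\tau^2)^2}\le\frac{1+\tau^2}{(1-\tau^2)^2}.
$$

Therefore

$$
|f''(t)|\le2\varphi(R)\,\frac{R^2+t^2}{(R^2-t^2)^2}
=\frac{2(s+\delta)^{m/2}}{\delta}\Big(1+\frac{2t^2}{\delta}\Big). \tag{A.2}
$$

*Step 3: choose the radius.* For $m>2$, take $\delta=2s/(m-2)$. The last factors in (A.1) and (A.2) then agree. Moreover, $2(s+\delta)/\delta=m$ and $(s+\delta)^{\frac m2-1}=\kappa_m s^{\frac m2-1}$. Thus the right side of (A.2) equals $\kappa_m\varphi''(t)$. For $m=2$, letting $\delta\to\infty$ gives $|f''(t)|\le2=\varphi''(t)$. ∎

### A.2 Proof of Theorem 3

With $P:=W_1\cdots W_N$, we have $g=\frac12p_1-p_2+\frac12\|Y\|_F^2$, where

$$
p_1(W):=\sum_{k,l}\big((PX)_{kl}\big)^2,\qquad p_2(W):=\operatorname{tr}(XY^TP)
$$

are polynomials with real coefficients. Now let the $W_i$ be complex matrices and put $\Pi:=\prod_i\|W_i\|_F$. Submultiplicativity and the Cauchy–Schwarz inequality give

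$$
|p_1|\le\|PX\|_F^2\le\|X\|_2^2\,\Pi^2,\qquad
|p_2|\le\|XY^TW_1\|_F\,\|W_2\cdots W_N\|_F\le\|XY^T\|_2\,\Pi .
$$

AM–GM for the numbers $\|W_1\|_F^2,\dots,\|W_N\|_F^2$ says that $\Pi^2\le H_1$, or equivalently $\Pi\le H_2$. With the number $1$ appended, it says that $\Pi\le H_3$. Hence

$$
|p_1|\le\|X\|_2^2\,H_1,\qquad |p_2|\le\|XY^T\|_2\,H_j\quad(j=2,3)
$$

for all complex $W$. Apply Lemma 2 to $p_1$ with $m=2N$, and to $p_2$ with $m=N$ for $j=2$ and $m=N+1$ for $j=3$. The sum rule finishes the proof. ∎

### A.3 Proof of Propositions 4 and 5

We have $N^N/N!=N^{N-1}/(N-1)!\ge(N/(N-1))^{N-1}=\kappa_{2N}$. Also $\|X\|_F\ge\|X\|_2$ and $\|X\|_F\|Y\|_F\ge\|XY^T\|_2$. Therefore

$$
\begin{aligned}
c_1(N)&\ge(2N-1)\,\alpha,\\
c_2(N)&=(N-1)\kappa_N\|X\|_F\|Y\|_F\ge(N-1)\beta_2,\\
c_3(N)&=(N-1)\kappa_{N+1}\|X\|_F\|Y\|_F\ge(N-1)\beta_3 .
\end{aligned}
$$

For $L\ge1/(N-1)$, each of $LH_a$ and $LH_b$ is thus a kernel from Theorem 3 plus a convex function. So $LH_a\pm g$ and $LH_b\pm g$ are convex. ∎

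## B Optimality of the Coefficients

### B.1 Proof of Proposition 6

Sufficiency in (i) follows from Theorem 3. For the other claims, suppose that $aH_1+bH_j-g$ is convex, where $j\in\{2,3\}$. Given unit vectors $u_i\in\mathbb R^{d_i}$, put $E_i:=u_iu_{i+1}^T$. Then $\|E_i\|_F=1$ and $E_1\cdots E_N=u_1u_{N+1}^T$. We test convexity on two families of lines $W(t)$ with a scale $r>0$. Primes denote derivatives in $t$ at $t=0$.

*The coefficient $a$.* Choose $u_{N+1}$ with $\|X^Tu_{N+1}\|=\|X\|_2$, and let $W(t):=r(tE_1,E_2,\dots,E_N)$. Then

$$
g''=r^{2N}\|X\|_2^2,\qquad H_1''=\frac{2r^{2N}}{\kappa_{2N}},\qquad H_j''=O(r^{N+1})\quad(r\to\infty).
$$

Divide $g''\le aH_1''+bH_j''$ by $r^{2N}$ and let $r\to\infty$. Since $N+1<2N$, this gives $a\ge\alpha$.

*The coefficient $b$.* Now choose $u_1$ and $u_{N+1}$ with $u_{N+1}^TXY^Tu_1=-\|XY^T\|_2$, and let $W(t):=r(tE_1,tE_2,E_3,\dots,E_N)$. Then

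$$
g''=2r^N\|XY^T\|_2,\qquad
H_1''=4r^{2N}\Big(\frac{N-2}{N}\Big)^{N-1}\le4r^{2N},\qquad
H_2''=\frac{2r^N}{\kappa_N}.
$$

For $j=2$, dividing $g''\le aH_1''+bH_2''$ by $r^N$ and letting $r\to0$ gives $b\ge\beta_2$. For $j=3$, take $r=1$, where $H_3''=2/\kappa_{N+1}$. Then $2\|XY^T\|_2\le4a+2b/\kappa_{N+1}$, and so $b\ge\beta_3-2\kappa_{N+1}a\ge\beta_3-2ea$. ∎

## References

[1] H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 42(2):330–348, 2017.

[2] G. Blekherman. Nonnegative polynomials and sums of squares. In *Semidefinite Optimization and Convex Algebraic Geometry*, Chapter 4. SIAM, 2013.

[3] J. Bolte, S. Sabach, M. Teboulle, and Y. Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM Journal on Optimization*, 28(3):2131–2151, 2018.

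[4] L. A. Harris. Bounds on the derivatives of holomorphic functions of vectors. In *Colloque d'Analyse (Rio de Janeiro, 1972)*. Hermann, 1975.

[5] O. D. Kellogg. On bounded polynomials in several variables. *Mathematische Zeitschrift*, 27:55–64, 1928.

[6] Q. Li, Z. Zhu, G. Tang, and M. B. Wakin. Provable Bregman-divergence based methods for nonconvex and non-Lipschitz problems. arXiv:1904.09712, 2019.

[7] H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28(1):333–354, 2018.

[8] M. C. Mukkamala and P. Ochs. Beyond alternating updates for matrix factorization with inertial Bregman proximal gradient algorithms. In *Advances in Neural Information Processing Systems*, 2019. arXiv:1905.09050.

[9] M. C. Mukkamala and P. Ochs. Variable Bregman proximal gradient algorithms and applications. arXiv:2612.40860.

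[10] M. C. Mukkamala, P. Ochs, T. Pock, and S. Sabach. Convex-concave backtracking for inertial Bregman proximal gradient algorithms in non-convex optimization. arXiv:1904.03537, 2019.

[11] M. C. Mukkamala, F. Westerkamp, E. Laude, D. Cremers, and P. Ochs. Bregman proximal framework for deep linear neural networks. arXiv:1910.03638, 2019.

[12] M. C. Mukkamala, F. Westerkamp, E. Laude, D. Cremers, and P. Ochs. Bregman proximal gradient algorithms for deep matrix factorization. In *Scale Space and Variational Methods in Computer Vision*. Springer, 2021.

[13] J. Saunderson. A convex form that is not a sum of squares. *Mathematics of Operations Research*. doi:10.1287/moor.2022.1273.

[14] O. Szász. Ungleichheitsbeziehungen für die Ableitungen einer Potenzreihe, die eine im Einheitskreise beschränkte Funktion darstellt. *Mathematische Zeitschrift*, 8:303–309, 1920.
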